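# Bias and Risk of Robust Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust kernel density estimator (RKDE) is an M-estimate of location for the feature vectors whose mean is the kernel density estimator (KDE). Its weights move mass toward regions of high density, while kernel smoothing moves mass away from them. We ask whether these effects can cancel, and show that for convex robust losses they can in dimension one and in no other. For $d\ge2$, the $L^1$ bias and $L^1$ risk of the RKDE are within an absolute constant factor of those of the KDE, for every density, bandwidth and sample size. For $d=1$ this comparison fails in both directions. Some densities are estimated at the rate $n^{-1/2}$ with a fixed bandwidth. With a vanishing bandwidth, however, no square integrable density is estimated faster than $n^{-1/3}$, although the KDE attains $n^{-2/5}$ for smooth densities.

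**Keywords:** Kernel Density Estimation, M-Estimation, Reproducing Kernel Hilbert Space, Rates of Convergence, Fisher Consistency

## 1. Introduction

Suppose $X_1,\dots,X_n$ are drawn independently from a pdf $f$ on $\mathbb R^d$, and let $\mu_n$ be their empirical measure. Let $k_\sigma(x)=\sigma^{-d}q(|x|/\sigma)$, where $k_1$ is a bounded scale mixture of centered spherical Gaussian densities. This is the class of radial positive-semidefinite kernels used by Kim and Scott (2012), and it contains the Gaussian, Laplacian and Student kernels. Write $\mathcal H_\sigma$ for the reproducing kernel Hilbert space, $\Phi_\sigma(x)=k_\sigma(\cdot-x)$ for the feature map, and $\tau=\sqrt{k_\sigma(0)}$ for the common norm of the feature vectors.

For a loss $\rho$ and a probability measure $\mu$, consider the problem

$$\min_{g\in\mathcal H_\sigma}\int\rho\big(\|\Phi_\sigma(x)-g\|_{\mathcal H_\sigma}\big)\,d\mu(x).\tag{1}$$

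The solution for $\mu=\mu_n$ is the RKDE $f_\sigma^n$. The solution for $\mu=f$ is its population version $f_\sigma$. The squared loss gives the KDE $\bar f_\sigma^n$ and its mean $\bar f_\sigma=k_\sigma*f$. We denote the two biases and the two risks by

$$\varepsilon=\|f_\sigma-f\|_1,\qquad\beta=\|\bar f_\sigma-f\|_1,\qquad\mathcal E=\mathbb E\|f_\sigma^n-f\|_1,\qquad\bar{\mathcal E}=\mathbb E\|\bar f_\sigma^n-f\|_1.$$

No density satisfies $\bar f_\sigma=f$, which is why the KDE needs $\sigma\to0$. A robust loss gives extra weight to points where the estimate is large, so the RKDE sharpens the data before it smooths them. Can the sharpening undo the smoothing? In particular, can $f_\sigma=f$? The answer depends on the dimension.

- For $d\ge2$ there is an absolute constant $C$ such that $\varepsilon/\beta$ and $\mathcal E/\bar{\mathcal E}$ always lie in $[1/C,C]$ (Theorem 4).
- For $d=1$ and each sufficiently small $\sigma$, there is a density with $f_\sigma=f$ and $\mathcal E=O(n^{-1/2})$ (Theorem 10).
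- For $d=1$, a fixed $f\in L^2$ and small $\sigma$, the risk $\mathcal E$ has the order of $\bar{\mathcal E}+\sigma$ (Theorem 13).

Every lemma that is not proved where it is stated has a complete proof in Appendix A.

### 1.1. Related Work

Kim and Scott (2012) introduced the RKDE and listed its efficiency as a topic for further study. The closest work to ours is Vandermeulen and Scott (2013). For $f\in L^2$ and a class of strictly convex losses, they prove $L^1$ consistency when $\sigma\to0$ and $n\sigma^d\to\infty$. They also bound the $\mathcal H_\sigma$ distance between the RKDE and the KDE by $C\sigma^{d/2}$, and leave the $L^1$ rate open. Later analyses, such as Vandermeulen and Scott (2014) and Humbert et al. (2020), concern different estimators. We know of no earlier lower bound on the bias or risk of the RKDE.

For the KDE, Devroye (1983) showed that consistency at a single density forces both bandwidth conditions. Devroye and Penrod (1984) established the $n^{-2/5}$ barrier for nonnegative kernels on the line. Weights designed to reduce bias appear in Jones et al. (1995) and Hall and Turlach (1999), and Cruz Cortés and Scott (2017) obtain consistency at a fixed bandwidth using signed weights. The weights studied here are positive and are dictated by the loss.

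Lemmas 2 and 3 adapt ideas about the displacement and curvature of geometric medians (Cardot et al., 2013; Minsker, 2015; Minsker and Strawn, 2024). Lemma 5 uses the bathtub principle (Lieb and Loss, 2001), and (8) is an inequality in the style of Nash (1958).

## 2. Comparing the RKDE with the KDE

The results of this section hold in every dimension.

### 2.1. Previous Results

Let $\psi=\rho'$ and $\varphi(t)=\psi(t)/t$. We use two properties of the loss.

**(L1)** $\psi$ is nondecreasing, and $\varphi$ extends to a positive, continuous, nonincreasing function on $[0,\infty)$.

**(L2)** $\psi$ is bounded and concave.

Property (L1) is assumed throughout, and (L2) is needed only in Section 4. Both hold for Huber's loss and for all losses in the consistency theorem of Vandermeulen and Scott (2013).

The objective in (1) is continuous, convex and coercive. It is strictly convex unless $\Phi_\sigma$ maps $\mu$ into a line, which requires $\mu$ to be supported on at most two points. Thus $f_\sigma$ is unique, and so almost surely is $f_\sigma^n$ for $n\ge3$. For $n\le2$ the KDE is a minimizer and we select it.

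The following bounds are of a classical kind (Devroye and Györfi, 1985).

**Lemma 1** *Fix the kernel and $f$.*

*(a) Both $\mathcal E$ and $\bar{\mathcal E}$ are at least $1/(4n)$.*

*(b) There is $c>0$ with $\bar{\mathcal E}\ge\beta\ge c\min(\sigma^2,1)$ for all $n$ and $\sigma$.*

*(c) If $n\to\infty$ and $\sigma\to0$, then $\liminf(1+n\sigma^d)^{1/2}\,\bar{\mathcal E}>0$.*

*Consequently $\liminf n^{2/(d+4)}\inf_\sigma\bar{\mathcal E}>0$.*

Most of our proofs use *normalized units*. The change of variable $x\mapsto\tau^{2/d}x$ preserves $L^1$ distances and divides Hilbert norms by $\tau$. It replaces $\rho$ by $\rho(\tau\,\cdot)$, which preserves (L1) and (L2). It replaces $k_\sigma$ by a kernel $k$ with

$$k(0)=\int k=1.$$

In these units we write $\|\cdot\|$ for the Hilbert norm, $\Phi$ for the feature map, and $K$ for convolution with $k$. Then $\|\Phi(x)\|=1$ and $|h(x)|\le\|h\|$. Since $k\ge0$, we also have

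$$\int|h|\,d\mu=\big\langle h,K(\operatorname{sgn}(h)\mu)\big\rangle\le\|h\|\,\|K\mu\|.\tag{2}$$

This use of positivity comes from Vandermeulen and Scott (2013).

Let $g$ solve (1), and put $r(x)=\|\Phi(x)-g\|$. Kim and Scott (2012) derived the first order condition, which by convexity is also sufficient:

$$g=K(w\mu),\qquad w=\frac{\varphi(r)}{\int\varphi(r)\,d\mu}.\tag{3}$$

In particular $g$ belongs to $\mathcal D=\{K\nu:\nu\text{ a probability measure}\}$. Define

$$m=\|g\|^2,\qquad b=\|K\mu\|,\qquad A=\sqrt{1+m},\qquad v=\frac{\varphi(r)}{\varphi(A)}-1,\qquad\lambda=\int v\,d\mu.$$

Then $r^2=1+m-2g$, so $1-\sqrt m\le r\le A$. Unless $\mu$ is a point mass we have $m<1$, and (L1) gives

$$1\le1+v\le\frac Ar,\qquad w=\frac{1+v}{1+\lambda}.\tag{4}$$

### 2.2. Comparison Lemmas

The first comparison shows that $b^2$ controls the amount of reweighting.

**Lemma 2** *If $\mu$ is not a point mass, then*

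$$\int r\,d\mu\le\int\frac{1-m}r\,d\mu,\qquad m\le6b^2,\qquad\|g-K\mu\|_1\le\int|w-1|\,d\mu\le\min(2\lambda,24b^2).$$

**Proof** Taking the inner product of (3) with $g$ gives $\int(g-m)w\,d\mu=0$. Since $g-m=(1-m-r^2)/2$ and $\psi$ is nondecreasing,

$$0=\int\psi(r)\frac{g-m}r\,d\mu\le\psi\big(\sqrt{1-m}\big)\int\frac{g-m}r\,d\mu.$$

This proves the first claim.

The quantity $(g-m)/r=(1-m)/(2r)-r/2$ is a convex function of the value $g\in[0,\sqrt m]$. It equals $-m/A$ and $\sqrt m$ at the endpoints. Bounding it by its chord and integrating gives

$$m\le(A+\sqrt m)\int g\,d\mu\le(1+\sqrt2)\sqrt m\,b,$$

so $m\le6b^2$. Finally, by (4),

$$\frac1{1+\lambda}=\int\frac w{1+v}\,d\mu\ge\int\frac{r^2}{A^2}\,w\,d\mu=\frac{1-m}{1+m}.$$

Hence $\int|w-1|\,d\mu=2\int(1-w)_+\,d\mu\le2\lambda/(1+\lambda)\le4m$. ■

From now on the symbols $g,m,b,r,v,w,\lambda$ refer to $\mu=f$ unless redefined, and $g_n$ is the solution for $\mu_n$. Since $\mathbb E\|K\mu_n\|^2\le b^2+1/n$, Lemma 2 applied to $\mu_n$ gives

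$$|\mathcal E-\bar{\mathcal E}|\le24\,(b^2+1/n).\tag{5}$$

The second comparison replaces the data-dependent weights by the population weights. Let $\kappa=\iint k(x-y)^2f(x)f(y)\,dx\,dy$.

**Lemma 3** *Suppose $\sqrt m\le1-\eta$ and $\kappa\le\frac12-\eta$ for some $\eta>0$. There is $C_\eta$, depending only on $\eta$, such that*

$$\mathbb E\|g_n-K(w\mu_n)\|_1\le C_\eta\big(b/\sqrt n+1/n\big).$$

The condition on $\kappa$ keeps the feature vectors from concentrating near a line, and this gives the objective its curvature. Since $\mathbb E\,K(w\mu_n)=g$, Lemma 3 and Jensen's inequality show that, under the same hypotheses,

$$\varepsilon\le\mathcal E+C_\eta\big(b/\sqrt n+1/n\big).\tag{6}$$

## 3. Risk Equivalence in Dimension Two and Higher

**Theorem 4** *There is an absolute constant $C$ such that, for every $d\ge2$, every kernel as in Section 1, every loss satisfying (L1), every pdf $f$, every $\sigma>0$ and every $n\ge1$,*

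$$C^{-1}\beta\le\varepsilon\le C\beta\qquad\text{and}\qquad C^{-1}\bar{\mathcal E}\le\mathcal E\le C\bar{\mathcal E}.$$

*If $d\ge3$ and the kernel and $f$ are fixed, then $\mathcal E/\bar{\mathcal E}\to1$ as $n\to\infty$ and $\sigma\to0$.*

The difficulty lies in the lower bounds. When $d=2$ the reweighting and the smoothing can have the same order of magnitude at all bandwidths, so numerical constants decide whether they cancel. We begin with a precise bound on the spreading caused by repeated smoothing.

**Lemma 5** *(a) In every dimension, the $j$-fold convolution satisfies $k^{*j}\le j^{-d/2}$.*

*(b) If $d\ge2$, $a,S>0$, $0\le\zeta\le S$ and $\int\zeta\le a$, then*

$$K^j\zeta\le S\min\Big\{1,\Big(\frac{jS}a+\frac12\Big)^{-1}\Big\}.$$

For $a>0$ define the resolvent $\Gamma_a=\sum_{j\ge1}(1+a)^{-j}K^j$. For bounded $h$ and integrable $\zeta$, iteration shows that

$$(1+a)h\le Kh+K\zeta\quad\Longrightarrow\quad h\le\Gamma_a\zeta,\tag{7}$$

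and the same implication holds with equalities.

The strength of the reweighting is described by the increasing function

$$N(t)=\frac{t^2(1+t/2)}{1-t},\qquad0\le t<1.$$

Indeed $m\ge g(x)^2$, so $A/r\le\sqrt{1+g^2}/(1-g)$. Together with (4), this gives $vg\le N(g)$ pointwise. Part (b) of the next lemma says that smoothing is strictly stronger than this.

**Lemma 6** *Let $d\ge2$.*

*(a) Both $\|\Gamma_a\zeta\|^2$ and $\|\Gamma_a\zeta\|_2^2$ are at most $\|\zeta\|_1^2\sum_{l\ge1}(1+a)^{-l}l^{1-d/2}\le\|\zeta\|_1^2/a$.*

*(b) If $0\le\zeta\le S$ and $\int\zeta\le a$, then $F=\sup\Gamma_a\zeta$ satisfies $F<1$ and $N(F)\le0.93\,S$.*

We also need to keep $g$ away from the feature vectors. Put $\eta_0=1/1000$.

**Lemma 7** *Let $d\ge2$, and suppose some $h\in\mathcal D$ has $\|h-f\|_1\le1/100$. Then $\sqrt m\le1-\eta_0$ and $\kappa\le\frac12-\eta_0$.*

The main step is the following lemma, which shows that any reweighting costs a proportional amount of bias.

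**Lemma 8** *Under the hypotheses of Lemma 7, $\lambda\le C\varepsilon$ for an absolute constant $C$.*

**Proof** By Lemma 7 and (4), we have $g\le1-\eta_0$ and $1+v\le V:=2/\eta_0$. Let $\Lambda\ge1$ be the Lipschitz constant of $\sqrt N$ on $[0,1-\eta_0]$, and let $y=1/(100\Lambda^2)$. Suppose, for a contradiction, that $V\varepsilon<y\lambda$.

Write $f=f_0+e$ with $f_0=\min(f,g)$, so that $e\ge0$ and $\int e\le\varepsilon$. By (3) and (4),

$$(1+\lambda)g=K\big((1+v)f\big)\le Kg+K(vf_0+Ve).$$

We have $\lambda\ge\int vf_0\ge\lambda-V\varepsilon>y\lambda$. So there is $S>0$ with

$$\int(vf_0-S)_+=y\lambda.$$

Split $vf_0+Ve$ into $\zeta_1=\min(vf_0,S)$ and $\zeta_2=(vf_0-S)_++Ve$. Then $\int\zeta_1\le\lambda$ and $\int\zeta_2\le2y\lambda$. By (7), $g\le F+u$, where $F=\sup\Gamma_\lambda\zeta_1$ and $u=\Gamma_\lambda\zeta_2$. Lemma 6 gives

$$N(F)\le0.93\,S,\qquad\|u\|_2^2\le4y^2\lambda.$$

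Now $\sqrt{N(g)}\le\sqrt{N(F)}+\Lambda u$, by monotonicity where $g\le F$ and by the Lipschitz bound elsewhere. Using $(s+t)^2\le s^2/0.93+t^2/0.07$, we get

$$vf_0\le N(g)\le S+15\Lambda^2u^2.$$

It follows that $y\lambda=\int(vf_0-S)_+\le60\Lambda^2y^2\lambda=0.6\,y\lambda$. This is impossible, so $\lambda\le V\varepsilon/y$. ■

**Proof of Theorem 4** In this proof $C$ denotes absolute constants. The equality case of (7) gives $Kf=\Gamma_a(af+f-Kf)$. Take $a=\beta\in(0,2]$. Lemma 6(a) yields

$$b^2\le4\beta\quad(d\ge2),\qquad b^2\le C\beta^{3/2}\quad(d\ge3).\tag{8}$$

*Bias.* Lemma 2 and (8) give $\varepsilon\le\beta+24b^2\le97\beta$. If $\varepsilon\le1/100$, then Lemma 8 applies with $h=g$, and $\beta\le\varepsilon+2\lambda\le C\varepsilon$. Otherwise $\beta\le2\le200\varepsilon$.

*Risk.* By (5), (8) and Lemma 1,

$$\mathcal E\le\bar{\mathcal E}+24(4\beta+1/n)\le193\,\bar{\mathcal E}.$$

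For the converse we may assume $\mathcal E\le1/100$, since $\bar{\mathcal E}\le2$. Some realization of $g_n\in\mathcal D$ is then within $1/100$ of $f$. Lemma 7 therefore applies, and (6) holds with $\eta=\eta_0$. Hence

$$b^2\le4\beta\le C\varepsilon\le C\big(\mathcal E+b/\sqrt n+1/n\big)\le C\mathcal E+\frac{b^2}2+\frac{C'}n.$$

By Lemma 1(a) we conclude that $b^2+1/n\le C\mathcal E$. Now (5) gives $\bar{\mathcal E}\le C\mathcal E$.

*The limit for $d\ge3$.* By (5) and (8),

$$|\mathcal E/\bar{\mathcal E}-1|\le C\big(\beta^{1/2}+(n\bar{\mathcal E})^{-1}\big).$$

Here $\beta\to0$ because $k_\sigma$ is an approximate identity, and $n\bar{\mathcal E}\to\infty$ by Lemma 1(c). ■

Since the constant does not depend on the loss, the loss may be retuned at every sample size.

**Corollary 9** *Let $d\ge2$ and let $f$ be any pdf. Let $\sigma$ and $\rho$ depend deterministically on $n$, with each $\rho$ satisfying (L1). Then $\|f_\sigma^n-f\|_1\xrightarrow{p}0$ if and only if $\sigma\to0$ and $n\sigma^d\to\infty$. Moreover $\liminf n^{2/(d+4)}\mathcal E>0$.*

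**Proof** The errors are bounded by $2$, so consistency is equivalent to vanishing risk. The KDE is consistent for every pdf under the two bandwidth conditions (Devroye, 1983). Lemma 1 gives their necessity and the lower bound for the KDE. Theorem 4 transfers all three statements. ■

## 4. Dimension One

In this section the kernel has finite variance and the loss satisfies (L1) and (L2).

### 4.1. Exact Cancellation

**Theorem 10** *Let $d=1$, and fix $\sigma$ with $\varphi(\tau)<\varphi(0)$. There is a symmetric unimodal pdf $f$ with finite variance such that $f_\sigma=f$. For this $f$ and this fixed $\sigma$,*

$$\mathbb E\|f_\sigma^n-f\|_1=O(n^{-1/2}).$$

The condition on $\sigma$ holds for all small $\sigma$, because $\psi$ is bounded. It holds for every $\sigma$ when $\varphi$ is strictly decreasing, as for $\rho(t)=\sqrt{1+t^2}-1$. By Lemma 1, the KDE cannot estimate this density faster than $n^{-2/5}$ with any bandwidth sequence.

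We work in normalized units, where $\varphi(1)<\varphi(0)$. Let $s^2$ be the variance of $k$ and let $W=\varphi(0)/\varphi(2)$. Let $\mathcal P_L$ be the set of even pdfs that are nonincreasing on $(0,\infty)$, are bounded by $W$, and have second moment at most $L$. This set is convex. It is compact in $L^1$ by Helly's selection theorem and tightness.

For $p\in\mathcal P_L$ define

$$g=Kp,\qquad m=\|g\|^2,\qquad r=\|\Phi(\cdot)-g\|,\qquad w=\frac{\varphi(r)}{\int\varphi(r)g},\qquad Tp=wg.$$

The map $T$ is continuous in $L^1$, since $\|Kp-Kp'\|\le\|p-p'\|_1$. The function $g\le1$ is even and unimodal, being a convolution of two such functions. The weight $w\le W$ is a nondecreasing function of $g$. Chebyshev's association inequality therefore gives

$$\int x^2\,Tp\le\int x^2g=\int x^2p+s^2.$$

For $0<\alpha<1/2$, it follows that $p\mapsto(1-\alpha)Tp+\alpha k$ maps $\mathcal P_{s^2/\alpha}$ into itself. Schauder's theorem provides a fixed point $p_\alpha$:

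$$p_\alpha=(1-\alpha)Tp_\alpha+\alpha k.\tag{9}$$

We must prevent mass from escaping as $\alpha\to0$. This is where the dimension matters.

**Lemma 11** $\inf_\alpha Kp_\alpha(0)>0$.

**Proof Sketch** If the peak $M=Kp_\alpha(0)$ were small, smoothing would increase the first absolute moment by $O(M)$, while reweighting would decrease it by at least $cM^{3/4}$. These changes could not balance in (9). ■

A peak of fixed height forces the weights in the tails to stay below a constant smaller than one. This gives tightness.

**Lemma 12** $\sup_\alpha\int x^2p_\alpha<\infty$.

**Proof of Theorem 10** By Lemma 12 all the $p_\alpha$ lie in a single $\mathcal P_L$. Let $p$ be an $L^1$ limit point as $\alpha\to0$. Then $Tp=p$ by (9). Put $f=g=Kp$. The identity $g=K(wf)$ is condition (3) for $\mu=f$, so $f$ is its own population RKDE.

We have $m<1$. Since $|\hat p|<1$ away from the origin, we also have $\|f\|_2<\|k\|_2$. Young's inequality and Lemma 5(a) give

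$$\kappa\le\|k\|_2^2\,\|f\|_2^2<\big(k^{*2}(0)\big)^2\le\tfrac12.$$

So Lemma 3 applies for some $\eta>0$, and $\mathbb E\|g_n-K(w\mu_n)\|_1=O(n^{-1/2})$.

The function $K(w\mu_n)$ is an average of independent terms with mean $f$. Since $k^2\le k$,

$$\mathbb E\|K(w\mu_n)-f\|_1\le\frac W{\sqrt n}\int\sqrt{Kf}\le\frac W{\sqrt n}\Big(\pi\int(1+x^2)Kf\Big)^{1/2}.$$

The last integral is finite, which completes the proof. ■

### 4.2. Vanishing Bandwidths

The density in Theorem 10 depends on $\sigma$. If the density is held fixed and $\sigma\to0$, the reweighting becomes an additional source of error.

**Theorem 13** *Let $d=1$ and let $f\in L^2$ be a pdf. There are $C,\sigma_0>0$ such that, for all $n\ge1$ and $\sigma\le\sigma_0$,*

$$C^{-1}(\bar{\mathcal E}+\sigma)\le\mathcal E\le C(\bar{\mathcal E}+\sigma).$$

*In particular $\liminf n^{1/3}\mathcal E>0$ whenever $\sigma\to0$.*

For compactly supported $f\in C^2$, the usual bound is $\bar{\mathcal E}=O(\sigma^2+(n\sigma)^{-1/2})$. With vanishing bandwidths, the best rate is then exactly $n^{-1/3}$ for the RKDE and $n^{-2/5}$ for the KDE.

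The proof rests on an expansion that holds in every dimension.

**Lemma 14** *If $f\in L^2(\mathbb R^d)$, then as $\sigma\to0$,*

$$q(0)\,\sigma^{-d}\,(f_\sigma-\bar f_\sigma)\longrightarrow B:=f\cdot\big(f-\|f\|_2^2\big)\quad\text{in }L^1.$$

**Proof** Regard $g,r,v,w$ as functions of the original variable, so that $g=f_\sigma/\tau^2$. Young's inequality gives

$$b^2=\tau^{-2}\int f\,(k_\sigma*f)\le\|f\|_2^2\,\sigma^d/q(0).\tag{10}$$

By Lemma 2, $m\to0$. Hence $g\to0$, $r\to1$ and $w\to1$ uniformly, and $f_\sigma=k_\sigma*(wf)\to f$ in $L^2$.

For the original loss, (L2) gives $0\le t\psi'(t)\le2(\psi(t)-\psi(t/2))\to0$ as $t\to\infty$, where $\psi'$ is the right derivative. Thus $t\varphi'(t)/\varphi(t)\to-1$. Uniformly in $x$,

$$\log(1+v)=\log\frac{\varphi(\tau r)}{\varphi(\tau A)}=(1+o(1))\log\frac Ar=(1+o(1))\,g.$$

So $\tau^2v\to f$ in $L^2$ and $\tau^2\lambda\to\|f\|_2^2$. Therefore $\tau^2(w-1)f=\tau^2(v-\lambda)f/(1+\lambda)\to B$ in $L^1$. Convolving with $k_\sigma$ finishes the proof. ■

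**Proof of Theorem 13** We first show that $\varepsilon\ge c\sigma$ for small $\sigma$.

If $B\ne0$, choose $\xi$ with $\hat B(\xi)\ne0$. Since $1-\hat k_\sigma(\xi)=O(\sigma^2)$, Lemma 14 gives

$$\varepsilon\ge|\hat f_\sigma(\xi)-\hat f(\xi)|=\sigma|\hat B(\xi)|/q(0)+o(\sigma).$$

If $B=0$, then $\varepsilon=\beta+o(\sigma)$ and $f$ is a multiple of an indicator function. For each $x$, the difference $f(x-t)-f(x)$ then never changes sign as $t$ varies. Choosing $\xi\ne0$ with $\hat f(\xi)\ne0$, we get

$$\beta=\int k_\sigma(t)\,\|f(\cdot-t)-f\|_1\,dt\ge|\hat f(\xi)|\int k_\sigma(t)\,|e^{i\xi t}-1|\,dt\ge c\sigma.$$

Next, (10) gives $b^2\le C\sigma$. Since $m\le6b^2$ and $\kappa\le b^2$, inequality (6) holds with $\eta=1/4$ for small $\sigma$. Thus

$$c\sigma\le\mathcal E+C\big(\sqrt{\sigma/n}+1/n\big).$$

Absorbing the square root and using Lemma 1(a), we obtain $\sigma+1/n\le C\mathcal E$. By (5), $|\mathcal E-\bar{\mathcal E}|\le C(\sigma+1/n)$. These two bounds and $\bar{\mathcal E}\ge1/(4n)$ give the stated comparison.

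The last claim follows from Lemma 1(c), because $\sigma+(1+n\sigma)^{-1/2}\ge n^{-1/3}/2$. ■

## 5. Discussion

Lemma 14 explains the role of the dimension. For smooth $f$, reweighting moves the estimate by order $\sigma^d$ and smoothing moves it by order $\sigma^2$. As $\sigma\to0$, reweighting dominates on the line and is negligible for $d\ge3$. Comparing orders says nothing about $d=2$, or about a fixed bandwidth in any dimension. Those cases are settled for $d\ge2$ by the fact that the constant in Lemma 6(b) is less than one.

The bandwidth conditions of Vandermeulen and Scott (2013) are thus necessary at every density exactly when $d\ge2$. In those dimensions, any upper or lower bound on the expected $L^1$ error of the KDE with a deterministic bandwidth also holds for the RKDE, up to a constant. Together with Theorem 13, this answers their question about $L^1$ rates.

The constant in the lower bounds of Theorem 4 is very large, and we have not tried to optimize it. Our results do not cover nonconvex losses, or losses and bandwidths chosen from the data. We also do not know whether the density in Theorem 10 is unique up to translation.

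## Appendix A. Proofs of Lemmas

The three subsections correspond to Sections 2, 3 and 4.

### A.1. Comparison Proofs

**Proof of Lemma 1** (a) We use Le Cam's two-point argument. By continuity there is a translate $\tilde f$ of $f$ with $\|f-\tilde f\|_1=1/n$. The two $n$-fold product densities have overlap at least $1/2$, so the risks of any estimator at $f$ and $\tilde f$ sum to at least $1/(2n)$. Both of our estimators are translation equivariant, so these two risks are equal.

(b) The first inequality is Jensen's. Choose $\xi\ne0$ with $\hat f(\xi)\ne0$. Then $\beta\ge|\hat f(\xi)|(1-\hat k_\sigma(\xi))$. For a Gaussian mixture, $1-\hat k_\sigma(\xi)$ is a strictly increasing concave function of $\sigma^2$ that vanishes at zero. This gives the second inequality.

(c) Let $D=\bar f_\sigma^n-\bar f_\sigma$ and $t=n\sigma^d$. Then $\int\mathbb E|D|\le2\bar{\mathcal E}$. The powers of $k_1$ are integrable and radially nonincreasing. So at each Lebesgue point $x$ of $f$,

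$$\sigma^{d(j-1)}(k_\sigma^j*f)(x)\to f(x)\int k_1^j,\qquad j=1,2,4.$$

If also $f(x)>0$, then $t\,\mathbb ED(x)^2$ has a positive limit and $\mathbb ED(x)^4=O(t^{-2}+t^{-3})$. Hölder's inequality gives $\mathbb E|D|\ge(\mathbb ED^2)^{3/2}(\mathbb ED^4)^{-1/2}$. Hence $\liminf(1+t)^{1/2}\,\mathbb E|D(x)|>0$, and Fatou's lemma proves (c).

Finally, suppose $n^{2/(d+4)}\bar{\mathcal E}\to0$ along some sequence. Then (b) forces $\sigma=o(n^{-1/(d+4)})$, which contradicts (c). ■

**Proof of Lemma 3** Constants in this proof depend only on $\eta$. We have $r\ge\eta$, so (4) gives $\eta/2\le w\le2/\eta$. Put

$$r_n=\|\Phi(\cdot)-g_n\|,\qquad\Delta=\|g_n-g\|,\qquad U=\int w\,(\Phi-g)\,d\mu_n.$$

By (3), $U$ has mean zero, so $\mathbb E\|U\|^2\le C/n$.

We first bound $\Delta$, and may assume $\Delta>0$. For vectors $z,z'$ with norms $t,t'$,

$$\langle\varphi(t)z-\varphi(t')z',z-z'\rangle=(\psi(t)-\psi(t'))(t-t')+(\varphi(t)+\varphi(t'))(tt'-\langle z,z'\rangle).$$

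The first term on the right is nonnegative. Take $z=\Phi(x)-g$ and $z'=\Phi(x)-g_n$, so that $t,t'\le\sqrt2$. Let $\delta(x)$ be the distance from $\Phi(x)$ to the line through $g$ and $g_n$. Then $(tt')^2-\langle z,z'\rangle^2=\Delta^2\delta(x)^2$, so

$$tt'-\langle z,z'\rangle\ge\Delta^2\delta(x)^2/4.$$

Integrate the identity against $\mu_n$, use the first order condition for $g_n$, and divide by $\int\varphi(r)f$. This yields

$$\|U\|\,\Delta\ge\frac{\eta\Delta^2}8\int\delta^2\,d\mu_n.$$

Let $P$ be the orthogonal projection onto the span of $g$ and $g_n$, and let $\Sigma_n=\int\Phi\otimes\Phi\,d\mu_n$. Then

$$\int\delta^2\,d\mu_n\ge1-\operatorname{tr}(P\Sigma_n)\ge1-\sqrt2\,\|\Sigma_n\|_{\rm HS}.$$

Also $\sqrt2\,\|\mathbb E\Sigma_n\|_{\rm HS}=\sqrt{2\kappa}\le1-\eta$ and $\mathbb E\|\Sigma_n-\mathbb E\Sigma_n\|_{\rm HS}^2\le1/n$. By Chebyshev's inequality, outside an event of probability at most $C/n$ we have $\int\delta^2\,d\mu_n\ge\eta/2$ and

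$$\Delta\le16\eta^{-2}\|U\|\le\eta/2.$$

The exceptional event contributes at most $C/n$ to the expectation in the lemma, because $\|g_n-K(w\mu_n)\|_1\le1+2/\eta$.

Off that event we have $r_n\ge\eta/2$. By (L1), the ratio $\omega=\varphi(r_n)/\varphi(r)$ lies between $1$ and $r/r_n$. Hence

$$|\omega-1|\le C|r_n^2-r^2|\le C\big(|g_n-g|+\Delta(2\sqrt m+\Delta)\big).$$

By (2) and Lemma 2,

$$\int w|\omega-1|\,d\mu_n\le C\|U\|\big(\|K\mu_n\|+b+\|U\|\big).$$

By the Cauchy–Schwarz inequality, the right side has expectation at most $C(b/\sqrt n+1/n)$.

Since $g_n=K(w\omega\mu_n)/\int w\omega\,d\mu_n$,

$$\|g_n-K(w\mu_n)\|_1\le2\int w|\omega-1|\,d\mu_n+\Big|\int(w-1)\,d\mu_n\Big|.$$

Lemma 2 gives $\int(w-1)^2f\le C\int|w-1|f\le Cb^2$. So the last term has expectation at most $Cb/\sqrt n$. ■

### A.2. Risk Equivalence Proofs

**Proof of Lemma 5** (a) Write $k=\mathbb E\,G_\Theta$, where $G_\theta(x)=\theta^{-d/2}e^{-\pi|x|^2/\theta}$. Then $\mathbb E\,\Theta^{-d/2}=k(0)=1$. With independent copies $\Theta_i$, we have $k^{*j}=\mathbb E\,G_{\Theta_1+\dots+\Theta_j}$. By convexity, the peak $H=(\Theta_1+\dots+\Theta_j)^{-d/2}$ of this random Gaussian satisfies $\mathbb EH\le j^{-d/2}$. This proves (a).

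(b) Fix one such Gaussian $G$, with peak $H$, and let $Y\sim G$. Then $G(Y)/H$ is distributed as $e^{-\chi_d^2/2}$. This is uniform on $[0,1]$ for $d=2$, and stochastically smaller for $d>2$. For $0<u<1$ it follows that

$$\int(G-uH)_+=\mathbb E\Big(1-\frac{uH}{G(Y)}\Big)_+\le1-u+u\log u.$$

Hence $G*\zeta\le uHa+S(1-u+u\log u)$. The choice $u=e^{-Ha/S}$ gives $G*\zeta\le S(1-e^{-Ha/S})$.

Now average over $H$. Jensen's inequality and $\mathbb EH\le1/j$ give $K^j\zeta\le S(1-e^{-a/(jS)})$. The claim follows from $1-e^{-z}\le\min\{1,2z/(2+z)\}$. ■

**Proof of Lemma 6** (a) The Hilbert inner product of $K^i\zeta$ and $K^j\zeta$ is $\int\zeta\,K^{i+j-1}\zeta$, and their $L^2$ inner product is $\int\zeta\,K^{i+j}\zeta$. By Lemma 5(a), both are at most $\|\zeta\|_1^2\,l^{-d/2}$, where $l=i+j-1$. There are $l$ pairs $(i,j)$ for each $l$. Summing proves (a).

(b) We may assume $F>0$. Lemma 5(b) and the Cauchy–Schwarz inequality in $j$ give

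$$F^2\le\sum_{j\ge1}(1+a)^{-2j}\cdot aS\int_0^\infty\min\{1,(u+\tfrac12)^{-2}\}\,du\le\frac1{2a}\cdot\frac{3aS}2=\frac{3S}4.$$

Lemma 5(b) also gives $K^j\zeta\le a\int_0^1t^{\,j-1+a/(2S)}\,dt$. Sum over $j$ and apply the Cauchy–Schwarz inequality in $t$:

$$F\le\int_0^1\frac{a\,t^{a/(2S)}}{1+a-t}\,dt\le\Big[\Big(1+\frac aS\Big)\Big(1+\frac1a\Big)\Big]^{-1/2}\le\frac1{1+S^{-1/2}}.$$

Thus $F<1$ and $F^2\le S(1-F)^2$.

If $F\le1/8$, the first estimate gives $N(F)\le\frac34\cdot\frac{17}{16}\cdot\frac87\,S=\frac{51}{56}S$. If $F\ge1/8$, the second gives $N(F)\le(1+F/2)(1-F)S\le\frac{119}{128}S$. Both constants are less than $0.93$. ■

**Proof of Lemma 7** Young's inequality and Lemma 5(a) give

$$\kappa\le\|k\|_2^2\,\|h\|_2^2+2\|h-f\|_1\le\big(k^{*2}(0)\big)^2+0.02\le0.27.$$

For the bound on $m$ we may assume $m\ge0.99$. On the set $E=\{r\le0.1\}$ we then have $g=(1+m-r^2)/2\ge0.99$. So the Lebesgue measure $a$ of $E$ is finite.

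If $a>0$, Lemma 5(b) with $\zeta=\mathbf 1_E$ shows that every element of $\mathcal D$ gives $E$ mass at most $2a/(2+a)$. Applied to $g$, this yields $2/(2+a)\ge0.99$, and hence $2a/(2+a)\le0.02$. Applied to $h$, it then yields $\int_Ef\le0.03$. The same bound is trivial if $a=0$.

Since $(1-m)/r\le1+\sqrt m\le2$, the first inequality of Lemma 2 gives

$$0.097\le\int rf\le\int\frac{1-m}r\,f\le0.06+10(1-m).$$

So $1-m\ge0.0037$, and $\sqrt m\le1-\eta_0$. ■

### A.3. Exact Cancellation Proofs

In both proofs $p=p_\alpha$, the symbols $g,m,r,w$ are as in Section 4.1, and $M=g(0)=\sup g$. Constants do not depend on $\alpha$. Note that $M^2\le m=\int pg\le M$.

Choose $0<r_0<1$ with $\varphi(r_0)<\varphi(0)$. The concave function $\psi$ is not linear on $[0,r_0]$, so the nondecreasing function $\psi(t)-t\psi'(t)=-t^2\varphi'(t)$ is positive at $r_0$. Therefore

$$\varphi(t)-\varphi(t')\ge c\,(t'-t)\qquad\text{for }r_0\le t\le t'\le2.\tag{11}$$

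**Proof of Lemma 11** Suppose $M\to0$ along a sequence of values of $\alpha$. Then $|r-1|\le CM$, so (L1) gives $|w-1|\le CM$. By (11), eventually

$$|w(x)-w(y)|\ge c\,|g(x)-g(y)|\quad\text{for all }x,y.\tag{12}$$

By (9), $M=\int kp\ge\alpha\|k\|_2^2$. Hence $\alpha\le CM$ and $p\le CM$. Define

$$Q=\int|x|(1-w)g=\frac12\iint\big(|x|-|y|\big)\big(w(y)-w(x)\big)g(x)g(y)\,dx\,dy.$$

The double integrand is nonnegative. We will obtain incompatible upper and lower bounds on $Q$.

Let $Y\sim k$. The function $\mathbb E|x+Y|-|x|=2\,\mathbb E(Y-|x|)_+$ is nonnegative and has integral $s^2$. So $\int|x|(g-p)\le s^2\|p\|_\infty\le CM$. On the other hand, (9) gives

$$\int|x|(g-p)=(1-\alpha)Q+\alpha\int|x|g-\alpha\int|x|k.$$

A pdf bounded by $M$ has first absolute moment at least $1/(4M)$. It follows that

$$Q\le CM\qquad\text{and}\qquad\alpha\le CM^2.\tag{13}$$

Next we show that $g$ varies slowly. By (9) and (13), $\|p-g\|_\infty\le CM^2$. Since $g-Kg=K(p-g)$, we get $\|g-K^jg\|_\infty\le CjM^2$. The unimodal function $k^{*j}$ has total variation $2k^{*j}(0)\le2j^{-1/2}$, by Lemma 5(a). Hence

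$$|g(x+t)-g(x)|\le CjM^2+2M|t|\,j^{-1/2}.$$

With $j=\lceil M^{-1/2}\rceil$, the right side is at most $CM^{3/2}+2M^{5/4}|t|$. The continuous function $g$ decreases from $M$ to $0$ on $[0,\infty)$. So for small $M$, each of the sets

$$I_1=\{0.2M\le g\le0.4M\},\qquad I_2=\{0.6M\le g\le0.8M\}$$

has length at least $cM^{-1/4}$.

If $\{g\ge M/2\}$ has $g$-mass at least $1/2$, call this set $E$ and put $I=I_1$. Otherwise put $E=\{g<M/2\}$ and $I=I_2$. In both cases (12) gives $|w(x)-w(y)|\ge cM$ for $x\in E$ and $y\in I$.

For each $y$, the set of $x$ with $\big||x|-|y|\big|<1/(16M)$ has $g$-mass at most $1/4$. The rest of $E$ therefore has $g$-mass at least $1/4$, and

$$Q\ge\frac12\cdot cM\cdot\frac1{16M}\cdot\frac14\int_Ig\ge c'M^{3/4}.$$

This contradicts (13). ■

**Proof of Lemma 12** By Lemma 11, $M\ge M_0>0$. We have $|g(x)-g(0)|\le\|\Phi(x)-\Phi(0)\|$. So there is $x_0>0$, independent of $\alpha$, such that $g\ge M/2$ on $[-x_0,x_0]$. On this interval $r^2=1+m-2g\le1$.

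Everywhere $r\le A=\sqrt{1+m}$, and $A\ge\sqrt{1+M_0^2}$. By (11),

$$\int\varphi(r)g\ge\varphi(A)+x_0M_0\big(\varphi(1)-\varphi(A)\big)\ge\varphi(A)+c.$$

Unimodality gives $g(x)\le1/(2|x|)$. Hence $\varphi(r(x))-\varphi(A)\to0$ as $|x|\to\infty$, uniformly in $\alpha$. So there are $R>0$ and $c_1\in(0,1)$, independent of $\alpha$, with $w\le1-c_1$ outside $[-R,R]$. By (9),

$$\int x^2p\le R^2+(1-c_1)\Big(\int x^2p+s^2\Big)+s^2.$$

The left side is finite, so it is at most $(R^2+2s^2)/c_1$. ■

## References

H. Cardot, P. Cénac, and P.-A. Zitt. Efficient and fast estimation of the geometric median in Hilbert spaces with an averaged stochastic gradient algorithm. *Bernoulli*, 19(1):18–43, 2013.

E. Cruz Cortés and C. Scott. Consistent kernel density estimation with non-vanishing bandwidth. arXiv:1705.08921, 2017.

L. Devroye. The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Annals of Statistics*, 11(3):896–904, 1983.

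L. Devroye and L. Györfi. *Nonparametric Density Estimation: The $L_1$ View*. Wiley, 1985.

L. Devroye and C. S. Penrod. Distribution-free lower bounds in density estimation. *Annals of Statistics*, 12(4):1250–1262, 1984.

P. Hall and B. A. Turlach. Reducing bias in curve estimation by use of weights. *Computational Statistics & Data Analysis*, 30:67–86, 1999.

P. Humbert, B. Le Bars, L. Minvielle, and N. Vayatis. Robust kernel density estimation with median-of-means principle. arXiv:2006.16590, 2020.

M. C. Jones, O. Linton, and J. P. Nielsen. A simple bias reduction method for density estimation. *Biometrika*, 82(2):327–338, 1995.

J. Kim and C. Scott. Robust kernel density estimation. *Journal of Machine Learning Research*, 13:2529–2565, 2012.

E. H. Lieb and M. Loss. *Analysis*. American Mathematical Society, second edition, 2001.

S. Minsker. Geometric median and robust estimation in Banach spaces. *Bernoulli*, 21(4):2308–2335, 2015.

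S. Minsker and N. Strawn. The geometric median and applications to robust mean estimation. *SIAM Journal on Mathematics of Data Science*, 6(2), 2024.

J. Nash. Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics*, 80:931–954, 1958.

R. A. Vandermeulen and C. Scott. Consistency of robust kernel density estimators. In *Proceedings of the 26th Annual Conference on Learning Theory*, PMLR 30:568–591, 2013.

R. A. Vandermeulen and C. Scott. Robust kernel density estimation by scaling and projection in Hilbert space. In *Advances in Neural Information Processing Systems*, pages 433–441, 2014.
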